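\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\def\N{\mathbb{N}} \def\Z{\mathbb{Z}} \def\R{\mathbb{R}} \def\C{\mathbb{C}}
\def\Ex{\mathbb{E}} \def\Oc{\mathcal{O}} \def\im{\mathrm{i}}
\def\e{\bm{e}} \def\g{\bm{g}} \def\vv{\bm{v}} \def\x{\bm{x}} \def\y{\bm{y}}
\def\res{\bm{\varepsilon}} \def\bxi{\bm{\xi}}
\def\A{\bm{A}} \def\Hm{\bm{H}} \def\I{\bm{I}} \def\M{\bm{M}}
\def\X{\bm{X}} \def\Y{\bm{Y}}
\def\lmin{\underline{\lambda}} \def\lmax{\bar{\lambda}}
\def\BD{B_{\mathrm{D}}} \def\CN{C_{\mathrm{N}}}

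\begin{document}
\title{Internal Model-Based Tracking of\\ Time-Varying Solution Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online algorithms built on an internal model track the minimizer of a quadratic cost exactly when the Hessian is constant, but in general only approximately when it varies. We ask whether giving up strong convexity can restore exact tracking, and how large the model must then be. We consider least squares costs with $r$ equations, $n$ unknowns, and unknown data oscillating at $d$ independent frequencies. For almost all data, a linear time-invariant algorithm can track the solution set exactly if and only if $n-r\ge d$. In this case the least possible order is $\Theta((n/(n-r))^d)$, and a controller given in closed form attains it with linear convergence. We further show that the number of unknowns required by a given set of poles is determined, up to an additive term independent of $r$, by a discrete isoperimetric problem. This yields the leading constant of the least order. For Gaussian data we prove a convergence rate that does not depend on the dimension.
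\end{abstract}

\section{Introduction}\label{sec:introduction}
Many tasks in control, signal processing and learning require following the solutions of a problem whose data change while it is being solved \cite{survey}. When the unknowns outnumber the equations, as with redundant actuators or overparameterized regression, the object to be followed is a set. Formally, we study
\begin{equation}\label{eq:problem}
	\min_{\x\in\R^n} f_k(\x):=\frac12\norm{\M_k\x-\y_k}^2,\qquad k\in\N,
\end{equation}
where $\M_k\in\R^{r\times n}$ has rank $r\ge1$. The minimizers form an affine set $\X_k^*$ of dimension $\nu:=n-r$. An online algorithm observes one gradient $\nabla f_k(\x_k)$ per step, and it \emph{tracks exactly} if $\dist(\x_k,\X_k^*)\to0$.

Bastianello, Carli and Zampieri \cite{bcz} proposed to feed the gradient to a linear controller containing a model of the time variation. They proved exact tracking for a constant Hessian, including a singular one \cite[Propositions~1 and~2]{bcz}. For a time-varying positive definite Hessian they bound the error by a small gain argument, and in their experiments each added harmonic lowers the error without removing it. These two extensions are treated separately in \cite{bcz}. Here we combine them: \emph{can a finite internal model track exactly when the Hessian is both singular and time-varying, and if so, with which poles?}

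We first review related work. The design of \cite{bcz} has been followed by limits on the convergence rate \cite{wu,vansoy25}, an internal model principle for general costs \cite{bianchin}, convex synthesis for strongly convex costs \cite{vansoy26}, and online identification of the model \cite{simbo}. In output regulation, finitely many harmonics generally give only approximate regulation of a nonlinear plant \cite{astolfi}. For linear time-varying plants, Zha and Zhang \cite{zha} show that a finite internal model exists exactly when the required steady-state input admits a finite linear parameterization. Our Proposition~\ref{pr:necessity} is a criterion of this kind. To our knowledge, these works do not determine when a choice among many solutions makes a finite model possible, or the order of that model.

The algebra behind our question also has a history. Law, Fossum and Do \cite{law} proved that a generic $r\times n$ polynomial matrix in $d$ variables has a Laurent polynomial right inverse exactly when $n-r\ge d$. The threshold $\nu\ge d$ below is the counterpart of their theorem for tracking. They do not address the size of the inverse, which Sharif and Bresler \cite{sharif} study in one variable. Coskun, Huizenga and Smith \cite{chs} prove maximal rank theorems for generic matrices acting on all forms of a given degree, and Crawley-Boevey \cite{cb} gives an asymptotic formula for generic ranks of this type. Since a designer may place poles anywhere, we need lower bounds over \emph{arbitrary} sets of monomials, at finite matrix sizes.

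The following example shows the effect in its simplest form.

\begin{example}[One redundant unknown]\label{ex:small}
The solution of $(2+\cos\omega k)\,x=1$ contains all harmonics of $\omega$. If $\omega/2\pi$ is irrational, no finite model generates it. However, the equation
$$
	(2+\cos\omega k)\,x^{(1)}+(\sin\omega k)\,x^{(2)}=1
$$
is solved by $\frac13(2-\cos\omega k,\,-\sin\omega k)$, which a model of order three generates. The algorithm below finds such a trajectory from gradients alone.
\end{example}

For data driven by $d$ independent frequencies, our results are as follows.
\begin{enumerate}
	\item A linear algorithm can track exactly if and only if its internal model generates a trajectory lying in $\X_k^*$. An explicit controller then converges linearly, with no small gain condition.
	\item For almost all data the least order $m^*$ is infinite if $\nu<d$, and is $\Theta((n/\nu)^d)$ if $\nu\ge d$. Thus a fixed fraction of redundant unknowns keeps the order bounded as the problem grows.
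	\item Each model with an integrator has a threshold for $n/r$, given by an isoperimetric problem on its poles. If $\Delta$ is the convex hull of the harmonics present in the data, this yields
	$$
		m^*=(1+o(1))\vol(\Delta)\,(dr/\nu)^d
	$$
	in the range $r^{d/(d+1)}\ll\nu\ll r$.
	\item For Gaussian data above the threshold, once superfluous poles are removed, the convergence rate is independent of the dimension.
\end{enumerate}

\paragraph*{Outline}
Section~\ref{sec:algorithm} describes the model and the algorithm. Section~\ref{sec:convergence} contains the main results, section~\ref{sec:examples} works out the cases of one and two frequencies, and section~\ref{sec:conclusions} concludes. Three proofs are deferred to the appendices.

\paragraph*{Notation}
Bold letters denote vectors and matrices, and a star on a linear map denotes its adjoint. For a finite $S\subset\Z^d$, $P_S$ is the complex span of the monomials $u^s=u_1^{s_1}\cdots u_d^{s_d}$, $s\in S$. It carries the Euclidean norm of the coefficients, which we mark with a hat. We write $S+\Lambda=\{s+a: s\in S,\,a\in\Lambda\}$, and call $S$ \emph{symmetric} if $S=-S$. A property holds for a \emph{generic} point of a complex vector space if it holds outside the zero set of a non-zero polynomial.

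\section{Control-based Tracking of Solution Sets}\label{sec:algorithm}
We work under the following assumptions.

\begin{assumption}[Convex and smooth]\label{as:convex}
There are $0<\lmin\le\lmax$ such that $\lmin\I\preceq\M_k\M_k^\top\preceq\lmax\I$ for all $k$.
\end{assumption}

\begin{assumption}[Model of the data]\label{as:model}
Let $d\ge1$, and let $\omega_1,\dots,\omega_d,2\pi$ be linearly independent over the rationals. Let $\Lambda\subset\Z^d$ be finite and symmetric, containing $0$ and the unit vectors. Then
$$
	\M_k=\M(e^{\im k\omega}),\qquad \y_k=\y(e^{\im k\omega}),
$$
where $\M\in P_\Lambda^{r\times n}$ and $\y\in P_\Lambda^r$ are real on the torus $|u_1|=\dots=|u_d|=1$.
\end{assumption}

Assumption~\ref{as:convex} places the non-zero eigenvalues of the Hessian $\A_k=\M_k^\top\M_k$ in $[\lmin,\lmax]$, as in the convex case of \cite{bcz}. The difference is that the Hessian and its kernel now move. The pairs $(\M,\y)$ satisfying both assumptions for some $\lmin,\lmax$ form a non-empty open subset of a real vector space. ``Almost all data'' refers to Lebesgue measure on this set. We denote by $\Delta$ the convex hull of $\Lambda$.

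\begin{remark}[Available information]
The algorithm we propose uses $\omega$, $\Lambda$, $r$, $n$, $\lmax$ and the observed gradients. It has no access to $\M$ or $\y$. Our lower bounds hold even for controllers tuned with full knowledge of $\M$ and $\y$.
\end{remark}

\subsection{Control scheme}
As in \cite{bcz}, the gradient $\e_k=\nabla f_k(\x_k)$ drives a strictly proper controller $C(z)=\CN(z)/\BD(z)$ with output $\x_k$, where
$$
	\BD(z)=z^m+\sum_{j=0}^{m-1}b_jz^j,\qquad \CN(z)=\sum_{j=0}^{m-1}c_jz^j
$$
have real coefficients. In the time domain,
\begin{equation}\label{eq:lti}
	\x_{k+m}+\sum_{j=0}^{m-1}b_j\x_{k+j}=\sum_{j=0}^{m-1}c_j\e_{k+j}.
\end{equation}
We call $\BD$ the \emph{internal model} and $m$ the \emph{order}.

The numbers $\zeta_s=e^{\im\langle s,\omega\rangle}$, $s\in\Z^d$, are distinct, and they are the candidate poles. For a finite $S\subset\Z^d$ consider the linear map
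$$
	\Phi_S:P_S^n\to P_{S+\Lambda}^r,\qquad \Phi_S\vv=\M\vv .
$$
A \emph{selection supported on $S$} is a solution $\bar\x\in P_S^n$ of $\Phi_S\bar\x=\y$. It defines a trajectory $\bar\x(e^{\im k\omega})\in\X_k^*$ whose modes are among the $\zeta_s^k$, $s\in S$.

\subsection{Online algorithm}
Given a symmetric $S$ with $m=|S|\ge1$, we choose
\begin{equation}\label{eq:controller}
	\BD(z)=\prod_{s\in S}(z-\zeta_s),\qquad c_j=\frac{m-j}{m\lmax}\,b_j ,
\end{equation}
and run \eqref{eq:lti} for $k\ge-m$, with $\x_k=\e_k=\bm0$ for $k<0$. The choice $S=\{0\}$ gives online gradient descent with step $1/\lmax$.

Put $\eta=1/(m\lmax)$. Then $\CN=\eta\,(m\BD-z\BD')$, so that
$$
	C(z)=-\eta\sum_{s\in S}\frac{\zeta_s}{z-\zeta_s}.
$$
Let $\Psi_k:P_S^n\to\C^n$ be evaluation at $e^{\im k\omega}$. Since $\Psi_k\Psi_j^*=\sum_s\zeta_s^{k-j}\I$, the impulse response of $C$ gives
\begin{equation}\label{eq:lms}
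	\x_k=\Psi_k\vv_k,\qquad \vv_{k+1}=\vv_k-\eta\Psi_k^*\e_k,\qquad \vv_0=\bm0 .
\end{equation}
The algorithm is therefore a gradient method on Fourier coefficients. This equivalence between a bank of resonators and least mean squares adaptation is classical \cite{glover}.

\section{Convergence Analysis}\label{sec:convergence}
We first reduce exact tracking to the existence of a selection. We then determine how many poles, and which ones, a selection requires.

\subsection{Convergence for a given problem}
Let $T=|S+\Lambda|$, and let $\tau>0$ be the least singular value of the Vandermonde matrix $(\zeta_t^j)$, $0\le j<T$, $t\in S+\Lambda$. Let $\sigma$ be the least non-zero singular value of $\Phi_S$.

\begin{proposition}[Linear convergence]\label{pr:convergence}
Let $S$ be non-empty and symmetric, and suppose that it supports a selection. Let $\bar\x$ be the one of least norm. Then algorithm \eqref{eq:lti}, \eqref{eq:controller} satisfies
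$$
	\dist(\x_k,\X_k^*)^2\le\frac{m\lmax}{\lmin}\left(1-\frac{\tau^2\sigma^2}{mT^2\lmax}\right)^{\lfloor k/T\rfloor}\norm{\bar\x}^2 .
$$
\end{proposition}
\begin{proof}
We use a standard persistent excitation argument \cite{anderson}. Put $\Hm_k=\M_k\Psi_k$, $\tilde\vv_k=\vv_k-\bar\x$ and $\res_k=\M_k\x_k-\y_k=\Hm_k\tilde\vv_k$. By \eqref{eq:lms}, $\tilde\vv_{k+1}=\tilde\vv_k-\eta\Hm_k^*\res_k$. Since $\eta\norm{\Hm_k}^2\le1$,
\begin{equation}\label{eq:descent}
	\norm{\tilde\vv_{k+1}}^2\le\norm{\tilde\vv_k}^2-\eta\norm{\res_k}^2 .
\end{equation}
The vector $\Hm_j\vv$ is the value of $\Phi_S\vv$ at $e^{\im j\omega}$. Hence $\ker\Phi_S\subset\ker\Hm_j$, and $\tilde\vv_k$ remains orthogonal to $\ker\Phi_S$, as $\tilde\vv_0$ is. It follows that
$$
	\sum_{j=k}^{k+T-1}\norm{\Hm_j\tilde\vv_k}^2\ge\tau^2\norm{\Phi_S\tilde\vv_k}^2\ge\tau^2\sigma^2\norm{\tilde\vv_k}^2 .
$$
On the other hand, $\Hm_j\tilde\vv_k=\res_j+\eta\sum_{l=k}^{j-1}\Hm_j\Hm_l^*\res_l$ has norm at most $\sum_{l=k}^{j}\norm{\res_l}$. The left-hand side above is thus at most $T^2\sum_{l=k}^{k+T-1}\norm{\res_l}^2$. Summing \eqref{eq:descent} over $T$ steps gives
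$$
	\norm{\tilde\vv_{k+T}}^2\le(1-\eta\tau^2\sigma^2/T^2)\norm{\tilde\vv_k}^2 .
$$
Finally, $\lmin\dist(\x_k,\X_k^*)^2\le\norm{\res_k}^2\le m\lmax\norm{\tilde\vv_k}^2$.
\end{proof}

\begin{remark}[Non-quadratic problems]
Let $f_k(\x)=\ell_k(\M_k\x-\y_k)$, where each $\ell_k$ is $\mu$-strongly convex, $1$-smooth and minimized at $\bm0$. No model of $\ell_k$ is needed. The update of $\tilde\vv_k$ now contains $\nabla\ell_k(\res_k)$ in place of $\res_k$. We have $\norm{\nabla\ell_k(\res)}\le\norm{\res}$ and
$$
	\langle\nabla\ell_k(\res),\res\rangle\ge\max\{\norm{\nabla\ell_k(\res)}^2,\mu\norm{\res}^2\}.
$$
So \eqref{eq:descent} holds with $\mu\eta$ in place of $\eta$, and Proposition~\ref{pr:convergence} holds with $\mu\sigma^2$ in place of $\sigma^2$.
\end{remark}

The converse assumes neither stability nor bounded iterates. It is proved in Appendix~\ref{app:necessity}.

\begin{proposition}[Necessity of a selection]\label{pr:necessity}
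Suppose that a sequence satisfying \eqref{eq:lti} for $k\ge0$ tracks exactly. The initial conditions and the coefficients are arbitrary, and the $c_j$ may be $n\times n$ matrices. Then the symmetric set $\{s\in\Z^d:\BD(\zeta_s)=0\}$ supports a selection.
\end{proposition}

\subsection{Order of the internal model}
We now allow $(\M,\y)$ to have arbitrary complex coefficients. For fixed $S$, the ranks of $\Phi_S$ and $[\Phi_S\ \y]$ are generically constant. The equation $\Phi_S\bar\x=\y$ is therefore either generically solvable or generically unsolvable. In the first case we call $S$ \emph{sufficient}. By linearity, the range of $\Phi_S$ then contains all of $P_\Lambda^r$ for generic $\M$. Define
$$
	m^*=\min\{|S|: S\text{ symmetric and sufficient}\},
$$
with $m^*=\infty$ if there is no such set. Clearly $m^*\ge1$.

In the sine and cosine basis, the data that are real on the torus are those with real coordinates. A generic property thus holds on an open set of data of full measure. There are countably many sets $S$, so Propositions~\ref{pr:convergence} and~\ref{pr:necessity} give the following meaning to $m^*$. \emph{For almost all data, $m^*$ is the least order of an algorithm \eqref{eq:lti} that tracks exactly.} When it is finite, it is attained by \eqref{eq:controller} with a set $S$ that depends only on $r$, $n$ and $\Lambda$.

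\begin{proposition}[Least order]\label{pr:order}
The following hold.
\begin{enumerate}
	\item[(i)] If $\nu<d$, no finite set is sufficient.
	\item[(ii)] If $\nu\ge d$, the set $L\Delta\cap\Z^d$ is sufficient for
	$$
		L=\left\lceil\frac{r}{\lfloor\nu/d\rfloor}\right\rceil+d-1 .
	$$
	\item[(iii)] Every sufficient set has at least $\binom{D+d}{d}-1$ elements, where $D=\lfloor r/(\nu+1)\rfloor$.
\end{enumerate}
Consequently there is a constant $C_\Lambda$ such that, for all $r\ge1$ and $\nu\ge d$,
\begin{equation}\label{eq:theta}
	\frac{1}{2\,d!}\left(\frac{n}{3\nu}\right)^d\le m^*\le C_\Lambda\left(\frac n\nu\right)^d .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:order}. Part (i) includes the strongly convex case $\nu=0$. The bound (iii) applies to sets of every shape, so placing the poles sparsely cannot reduce the exponent $d$.

\subsection{Choosing the poles}
A selection supported on $K$ has $n|K|$ coefficients, which must satisfy $r|K+\Lambda|$ equations. This suggests considering
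$$
	\psi_\alpha(K)=\alpha|K|-|K+\Lambda| .
$$
An \emph{$\alpha$-core} of $S$ is a maximizer of $\psi_\alpha$ over the subsets of $S$, the empty set included. For $S\ni0$, that is, for a model with an integrator, define
$$
	\alpha(S)=\inf\{\alpha>0:\text{some $\alpha$-core of $S$ contains }0\}.
$$
The only core is $\emptyset$ when $\alpha<1$, and $S$ when $\alpha>|\Lambda|$. Hence $1\le\alpha(S)\le|\Lambda|$.

Cores are nested. Let $K$ be an $\alpha$-core and $K'$ an $\alpha'$-core, with $\alpha<\alpha'$. Submodularity of $K\mapsto|K+\Lambda|$ gives
\begin{multline*}
	\psi_\alpha(K\cap K')+\psi_{\alpha'}(K\cup K')\\
	\ge\psi_\alpha(K)+\psi_{\alpha'}(K')+(\alpha'-\alpha)|K\setminus K'|,
\end{multline*}
which forces $K\subset K'$. In particular, for $\alpha>\alpha(S)$ every $\alpha$-core contains $0$.

\begin{proposition}[Threshold of a model]\label{pr:threshold}
Let $0\in S$ and $m=|S|$. For every $r\ge1$, the set $S$ is
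\begin{enumerate}
	\item[(i)] sufficient if $n>\alpha(S)\,r+m$,
	\item[(ii)] not sufficient if $n<\alpha(S)\,r-m-1$.
\end{enumerate}
\end{proposition}

The entries of $\Phi_S$ are repeated many times, so counting equations does not by itself determine its rank. The next lemma shows that the count is correct for all but a few values of $n$. The idea of exploiting two equal consecutive increments of dimension appears in Nenashev's work on generic forms \cite{nenashev}. We combine it with a column operation and a torus action in order to handle arbitrary supports.

\begin{lemma}[Generic kernel]\label{lem:kernel}
Fix $r$ and $S$. For all but at most $|S|$ integers $n\ge2$, there is an $(n/r)$-core $K$ of $S$ such that, for generic $\M\in P_\Lambda^{r\times n}$,
$$
	\ker\Phi_S\subset P_K^n\qquad\text{and}\qquad \M P_K^n=P_{K+\Lambda}^r .
$$
\end{lemma}
\begin{proof}
For columns $\g_1,\dots,\g_n\in P_\Lambda^r$, let $U(\g_1;\g_2,\dots,\g_n)$ be the space of first entries $\xi_1$ of the solutions of
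$$
	\g_1\xi_1+\dots+\g_n\xi_n=\bm0,\qquad \xi_j\in P_S .
$$
Its dimension is a difference of two kernel dimensions, so it has a generic value $\delta_n\in\{0,\dots,|S|\}$. The space $U$ is symmetric in $\g_2,\dots,\g_n$, and it can only grow when a column is appended. Thus $\delta_n\le\delta_{n+1}$, with equality for all but at most $|S|$ values of $n$. Fix $n\ge2$ with $\delta_n=\delta_{n+1}$.

We claim that $U$ is generically constant. Appending a generic column does not change $U$. Nor does then deleting one of $\g_2,\dots,\g_n$. So any of these columns can be replaced by a new generic one. For the first column, take generic $\g_1',\g_1,\dots,\g_n$ and write
\begin{align*}
	U(\g_1;\g_2,\g_3,\dots)&=U(\g_1;\g_1'-\g_1,\g_3,\dots)\\
	&=U(\g_1';\g_1'-\g_1,\g_3,\dots)\\
	&=U(\g_1';\g_2,\g_3,\dots).
\end{align*}
The first and last steps replace the second column. They are valid because invertible linear changes of the tuple preserve genericity. The middle step is the substitution $\xi_2\mapsto\xi_2-\xi_1$. Replacing the columns one at a time, we find that $U$ takes equal values on a generic pair of matrices. Fixing one member of the pair shows that $U$ equals a fixed subspace $U_0$ for generic $\M$.

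A rescaling $u_j\mapsto t_ju_j$, with all $t_j\ne0$, preserves $P_S$, $P_\Lambda$, products and genericity. It therefore preserves $U_0$. Distinct monomials transform by distinct characters, so $U_0=P_K$ for some $K\subset S$. By permuting the columns, every entry of every kernel vector lies in $P_K$. This proves the first assertion.

It follows that $\g_1P_K\subset\sum_{j\ge2}\g_jP_K$ for generic columns. For generic $\g_2,\dots,\g_n$ this is a linear condition on $\g_1$ that holds generically, and hence it holds for all $\g_1\in P_\Lambda^r$. The spaces $\g_1P_K$ together span $P_{K+\Lambda}^r$, which proves the second assertion.

The two assertions give $\dim\ker\Phi_S=n|K|-r|K+\Lambda|$. For every $K'\subset S$, restriction to $P_{K'}^n$ gives $\dim\ker\Phi_S\ge n|K'|-r|K'+\Lambda|$. So $K$ is an $(n/r)$-core.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:threshold}]
(i) The integers $n-m,\dots,n$ all exceed $\alpha(S)r\ge1$, and Lemma~\ref{lem:kernel} applies to one of them, say $n'$. The corresponding core $K$ contains $0$. The first $n'$ columns of a generic $\M$ then map $P_K^{n'}$ onto $P_{K+\Lambda}^r$, which contains $\y$.

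(ii) Let $S$ be sufficient. Apply Lemma~\ref{lem:kernel} to some $n'$ among $n+1,\dots,n+m+1$. In a generic matrix with $n'$ columns, regard the first $n$ as $\M$ and the next as $-\y$. A selection gives a kernel vector with an entry equal to $1$. Thus $0\in K$, and $\alpha(S)r\le n'\le n+m+1$.
\end{proof}

\begin{corollary}[Leading constant]\label{cor:constant}
Fix $\Lambda$. If $\nu/r\to0$ and $r^d/\nu^{d+1}\to0$, then
$$
	m^*=(1+o(1))\vol(\Delta)\left(\frac{dr}{\nu}\right)^d .
$$
\end{corollary}
\begin{proof}
Both $\nu$ and $r/\nu$ tend to infinity. In Proposition~\ref{pr:order}(ii) we thus have $L\sim dr/\nu$ and $|L\Delta\cap\Z^d|\sim\vol(\Delta)L^d$, which is the upper bound.

For the lower bound, add $0$ to an optimal set. The resulting sufficient set $S$ has $m\le m^*+1=o(\nu)$ elements. By Proposition~\ref{pr:threshold}(ii), $\alpha=(n+m+2)/r$ exceeds $\alpha(S)$. An $\alpha$-core $K$ is therefore non-empty, and $\psi_\alpha(K)\ge\psi_\alpha(\emptyset)=0$. Hence
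$$
	1\le|K+\Lambda|-|K|\le(1+o(1))\frac{\nu}{r}|K| ,
$$
and in particular $|K|\to\infty$. Ruzsa's isoperimetric theorem \cite{ruzsa}, \cite[Theorem~2]{barber} states that, for a fixed finite $\Lambda\ni0$ generating $\Z^d$ and for $|K|\to\infty$,
$$
	|K+\Lambda|-|K|\ge(1-o(1))\,d\vol(\Delta)^{1/d}|K|^{1-1/d}.
$$
Combining the two bounds gives $m^*+1\ge|K|\ge(1-o(1))\vol(\Delta)(dr/\nu)^d$.
\end{proof}

In this range, then, it is asymptotically optimal to place the poles on a dilate of $\Delta$.

\subsection{Convergence rate in high dimension}
Genericity does not bound $\sigma$, so the rate in Proposition~\ref{pr:convergence} could deteriorate as the problem grows. We show that this does not happen for random data.

Call $\M$ \emph{Gaussian} if the entries of its coefficients are centered Gaussian variables of variance $1/r$, real for $\hat\M_0$ and circular complex otherwise, and independent apart from the relations $\hat\M_{-a}=\overline{\hat\M_a}$.

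\begin{proposition}[Dimension-free rate]\label{pr:gaussian}
Let $S\ni0$ be symmetric, and suppose that $S$ is its own unique $\alpha$-core. There are positive constants $\lmin,\lmax,C$ and $\rho<1$, depending only on $\omega,\Lambda,S,\alpha$, with the following property. Let $\M$ be Gaussian, $r\to\infty$ and $n/r\to\alpha$. With probability tending to one, Assumption~\ref{as:convex} holds and algorithm \eqref{eq:lti}, \eqref{eq:controller} satisfies
$$
	\dist(\x_k,\X_k^*)\le C\rho^k\norm{\y}
$$
for all $k$ and all $\y$ as in Assumption~\ref{as:model}.
\end{proposition}

The proof is in Appendix~\ref{app:gaussian}. To meet the hypothesis, start from any symmetric $S\ni0$ and $\alpha>\alpha(S)$. By nestedness the $\alpha$-core is unique, and hence symmetric, for all but finitely many $\alpha$. It then suffices to discard the poles outside this core.

\section{Examples}\label{sec:examples}

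\subsection{One frequency}
Let $d=1$ and $\Lambda=\{-h,\dots,h\}$. The set $S=\{-L,\dots,L\}$ gives the harmonic model of \cite[Example~3]{bcz},
$$
	\BD(z)=(z-1)\prod_{l=1}^L\left(z^2-2\cos(l\omega)z+1\right).
$$
For this model the threshold can be located exactly.

\begin{corollary}[Harmonic model]
The set $\{-L,\dots,L\}$ is sufficient if and only if $(2L+1)\,\nu\ge2hr$.
\end{corollary}
\begin{proof}
The inequality says that $\Phi_S$ has at least as many columns as rows. For a generic univariate polynomial matrix of given degree with $n>r$, multiplication on vectors of any bounded degree has maximal rank \cite{vandooren}. This proves sufficiency.

Conversely, suppose that for generic $\M$ the range of $\Phi_S$ contains $P_{\{-l,\dots,l\}}^r$, where $h\le l<L+h$. Modulo this space, $\M u^{\pm(l+1-h)}\bxi$ equals $u^{\pm(l+1)}\hat\M_{\pm h}\bxi$ for $\bxi\in\C^n$. Since $\hat\M_{\pm h}$ has rank $r$, the inclusion also holds for $l+1$. If $S$ is sufficient, induction from $l=h$ shows that $\Phi_S$ is onto, which implies the inequality.
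\end{proof}

For sinusoidal data ($h=1$), the models with $L=1,2,3$ tested in \cite{bcz} therefore track exactly, for almost all data, precisely when $n/r$ is at least $5/3$, $7/5$ and $9/7$, respectively.

\subsection{Two frequencies}
Let $d=2$ and $\Lambda=\{(0,0),(\pm1,0),(0,\pm1)\}$. One redundant unknown is not enough for any finite model, while two are. Online gradient descent needs a constant selection, and so requires $n\ge5r$.

For $S=\Lambda$, the least values of $|K+\Lambda|$ over subsets of size $1,\dots,5$ are $5,8,10,12,13$. Hence $\alpha(S)=13/5$, and $S$ is its own unique core above this value. Five poles thus suffice when $n>13r/5+5$, and Proposition~\ref{pr:gaussian} applies for every $\alpha>13/5$. Since $\vol(\Delta)=2$, Corollary~\ref{cor:constant} reads $m^*\sim8(r/\nu)^2$.

\section{Conclusions}\label{sec:conclusions}
A solution set of dimension at least $d$ almost always contains a trajectory with finitely many harmonics, and an internal model-based algorithm finds one from gradients alone. We have determined the order this requires and the poles to use. The trajectory found is in general different from the pointwise minimum norm solution. Our lower bounds concern the linear time-invariant class \eqref{eq:lti}, and do not cover methods that identify and store the Hessian. Two questions remain open: the leading constant of $m^*$ when $\nu=O(r^{d/(d+1)})$, and the best accuracy attainable at a given order when $0<\nu<d$.

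\appendices
\section{Proof of Proposition~\ref{pr:necessity}}\label{app:necessity}
For $J\ge m$ and $\phi\in\R^d$, consider the linear system in $\bxi_0,\dots,\bxi_J\in\R^n$ given by
\begin{align}
	\bxi_{j+m}+\textstyle\sum_{l<m}b_l\bxi_{j+l}&=\bm0, && 0\le j\le J-m,\label{eq:rec}\\
	\M(e^{\im(\phi+j\omega)})\bxi_j&=\y(e^{\im(\phi+j\omega)}), && 0\le j\le J.\label{eq:sol}
\end{align}
Let $\epsilon_J(\phi)$ be its least squares residual. Exact tracking implies $\M_k\x_k-\y_k\to\bm0$, and so $\e_k\to\bm0$. Substituting $\bxi_j=\x_{k+j}$ and using \eqref{eq:lti}, we get $\epsilon_J(k\omega)\to0$ as $k\to\infty$, for each $J$.

The matrix of the system is a trigonometric polynomial in $\phi$, so it attains its maximal rank outside a null set. Fix $\phi$ at which this happens for every $J$. Each rank is constant near $\phi$, and therefore each $\epsilon_J$ is continuous at $\phi$. By Kronecker's theorem, a subsequence of $k\omega$ converges to $\phi$ modulo $2\pi$. Hence $\epsilon_J(\phi)=0$ for all $J$.

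By \eqref{eq:rec}, a solution is determined by its first $m$ vectors. The admissible initial vectors form a decreasing sequence, indexed by $J$, of non-empty affine subspaces of $\R^{nm}$. This sequence stabilizes, so there is an infinite sequence $\bxi_j$ satisfying \eqref{eq:rec} and \eqref{eq:sol} for all $j$.

For $j\ge m$ we can write $\bxi_j=\sum_\zeta\bm p_\zeta(j)\zeta^j$, where the $\bm p_\zeta$ are polynomials that vanish unless $\zeta$ is a non-zero root of $\BD$. The sequences $j^l\zeta^j$ are linearly independent. Comparing the coefficients of $j^0\zeta_t^j$ in \eqref{eq:sol} gives
$$
	\sum_{a\in\Lambda}\hat\M_ae^{\im\langle a,\phi\rangle}\bm p_{\zeta_{t-a}}(0)=\hat\y_te^{\im\langle t,\phi\rangle},\qquad t\in\Z^d .
$$
Thus $\bar\x=\sum_se^{-\im\langle s,\phi\rangle}\bm p_{\zeta_s}(0)\,u^s$ is the required selection. \qed

\section{Proof of Proposition~\ref{pr:order}}\label{app:order}
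We use three standard facts.
\begin{enumerate}
	\item[(r1)] The lattice polytope $\Delta$ defines a projective toric variety $\mathcal X$ of dimension $d$, with a line bundle $\Oc(1)$ generated by the monomials at the vertices of $\Delta$. For $l\ge0$ we have $H^0(\Oc(l))=P_{l\Delta\cap\Z^d}$, and $H^j(\Oc(l))=0$ for $j>0$ \cite[Chapters~4, 6 and~9]{cls}.
	\item[(r2)] If a map $\Oc(L)^{r+d}\to\Oc(L+1)^r$ is onto at every point, its Buchsbaum--Rim complex
	$$
		0\to E_d\to\dots\to E_1\to\Oc(L)^{r+d}\to\Oc(L+1)^r\to0
	$$
	is exact. Here $E_j$ is a direct sum of copies of $\Oc(L-r-j+1)$ \cite[section~A2.6]{eisenbud}.
	\item[(r3)] A connected solvable linear algebraic group acting on a non-empty projective variety has a fixed point \cite[Theorem~10.4]{borel}.
\end{enumerate}

\emph{Part (i).} This is the obstruction found in \cite{law}, which we verify for our class of data. Since $\nu+1\le d$, we can form the $r\times n$ matrix
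$$
	\M^0=\diag\left\{\I_{r-1},\ [\,u_1-1\ \cdots\ u_{\nu+1}-1\,]\right\}.
$$
The Schur complement of its leading block is a function of $u$ with values in $\C^{\nu+1}$. It vanishes at $u=(1,\dots,1)$ and has surjective differential there. By the implicit function theorem, every $\M$ near $\M^0$ has $\rank\M(u)<r$ at some nearby $u$. A constant $\y$ outside the range of $\M(u)$ admits no selection. So, on an open set of matrices $\M$, the range of $\Phi_S$ does not contain $P_\Lambda^r$, and $S$ is not sufficient.

\emph{Part (ii).} On projective space, kernels whose rank is a multiple of $d$ are treated by a similar resolution in \cite[section~4]{chs}. Suppose first that $\nu=d$. By (r1), evaluation of $\M$ at any point of $\mathcal X$ is onto $\C^{r\times(r+d)}$. The matrices of rank less than $r$ have codimension $d+1>\dim\mathcal X$. Hence a generic $\M$ has rank $r$ at every point of $\mathcal X$, and (r2) applies. If $L\ge r+d-1$, no term of the complex has higher cohomology, so the complex of global sections is exact. In particular,
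\begin{equation}\label{eq:onto}
	\M P_{L\Delta\cap\Z^d}^n=P_{(L+1)\Delta\cap\Z^d}^r\supset P_\Lambda^r .
\end{equation}

For general $\nu\ge d$, put $t=\lfloor\nu/d\rfloor$ and split $r$ into at most $t$ positive parts $r_j\le\lceil r/t\rceil$. Take a block diagonal matrix with generic blocks of size $r_j\times(r_j+d)$, and pad it with zero columns. It satisfies \eqref{eq:onto} for the stated $L$. Surjectivity is the non-vanishing of a minor, so \eqref{eq:onto} holds for generic $\M$.

\emph{Part (iii).} We may assume $D\ge1$. Let $S$ be sufficient and $S_0=S\cup\{0\}$. A generic matrix $[\M\ {-\y}]$ annihilates a non-zero vector of $P_{S_0}^{n+1}$. This is a closed condition, so it holds for every matrix in $P_\Lambda^{r\times(n+1)}$, including those with affine entries.

Translate $S_0$ into $\N^d$ and homogenize with a new variable $u_0$. We obtain a space $W$ of forms of some degree $p$, with $\dim W=|S_0|$, that has the following property: \emph{every $r\times(n+1)$ matrix of linear forms annihilates a non-zero vector of $W^{n+1}$.}

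The spaces of this degree and dimension that have this property form a closed subset of a Grassmannian. The subset is invariant under invertible linear substitutions of $u_0,\dots,u_d$. By (r3) it contains a space $W$ fixed by all triangular substitutions $u_j\mapsto\sum_{l\le j}t_{lj}u_l$. Such a $W$ is spanned by monomials and is stable under the operators $u_l\,\partial/\partial u_d$, $l<d$.

Now split $r$ into $\nu+1$ parts $r_j\ge D$. Consider the block diagonal matrix whose $j$th block, of size $r_j\times(r_j+1)$, imposes the equations
$$
	u_0\xi_{l+1}=u_d\xi_l,\qquad 0\le l<r_j .
$$
This matrix has $n+1$ columns, so some block has a non-zero solution with entries in $W$. All entries of that solution are non-zero, and $u_0^{r_j}\xi_{r_j}=u_d^{r_j}\xi_0$. Therefore $W$ contains a monomial $u_d^Dw$. By stability it contains the product of $w$ with every monomial of degree $D$. Hence $|S|+1\ge\dim W\ge\binom{D+d}{d}$.

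\emph{The bounds \eqref{eq:theta}.} Since $\lfloor\nu/d\rfloor\ge\nu/(2d)$, we have $L\le2dn/\nu$, which gives the upper bound. For the lower bound, $2m^*\ge m^*+1\ge(D+1)^d/d!$ and $n/\nu\le1+2r/(\nu+1)\le3(D+1)$. \qed

\section{Proof of Proposition~\ref{pr:gaussian}}\label{app:gaussian}
We use the following case of the smallest singular value bounds of Bandeira, Boedihardjo and van Handel \cite[Theorem~2.1 and section~3]{bbvh}.
\begin{enumerate}
	\item[(r4)] Let $\Y$ be a centered complex matrix with $O(r)$ rows and columns, whose real and imaginary parts are jointly Gaussian. Suppose that $\norm{\Ex\Y\Y^*}$ and $\norm{\Ex\Y^*\Y}$ are $O(1)$, and that the covariance matrix of the entries has norm $O(1/r)$. Then, with probability tending to one,
	\begin{multline*}
		\lambda_{\min}(\Y\Y^*)^{1/2}\\
		\ge\lambda_{\min}(\Ex\Y\Y^*)^{1/2}-\norm{\Ex\Y^*\Y}^{1/2}-o(1).
	\end{multline*}
\end{enumerate}
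Applied directly to $\Phi_S$ this bound can be negative, so we first perform a Sinkhorn-type scaling of the rows and columns.

Choose $0<\beta<\alpha$ such that $S$ is still its own unique $\beta$-core. For a non-empty $R\subset S+\Lambda$, let $N(R)$ be the set of $s\in S$ such that $s+\Lambda$ meets $R$. Then $K=S\setminus N(R)$ is a proper subset of $S$, and $K+\Lambda$ misses $R$. From $\psi_\beta(S)>\psi_\beta(K)$ we obtain
\begin{equation}\label{eq:hall}
	\beta|N(R)|>|R| .
\end{equation}
For $\theta\in[0,\infty)^{S+\Lambda}$ put $Z_s=\sum_{t\in s+\Lambda}e^{\theta_t}$ and
$$
	G(\theta)=\beta\sum_{s\in S}\log Z_s-\sum_{t}\theta_t .
$$
Let $R_v=\{t:\theta_t>v\}$. Since $\log Z_s\ge\max_{t\in s+\Lambda}\theta_t$, inequality \eqref{eq:hall} gives
$$
	G(\theta)\ge\int_0^\infty\left(\beta|N(R_v)|-|R_v|\right)dv\ge\gamma\max_t\theta_t
$$
for some $\gamma>0$. So $G$ has a minimizer, at which all partial derivatives are non-negative. At this point set $w_{ts}=e^{\theta_t}/Z_s$ if $t-s\in\Lambda$, and $w_{ts}=0$ otherwise. Then
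$$
	\sum_tw_{ts}=1,\qquad \sum_sw_{ts}\ge1/\beta .
$$

The blocks of $\Phi_S$ are $\hat\M_{t-s}$. Let $\Y$ have blocks $\sqrt{w_{ts}}\,\hat\M_{t-s}$. It is obtained from $\Phi_S$ by positive diagonal scalings on both sides, with values independent of $r$. Entries of distinct coefficients are uncorrelated; for $\hat\M_a$ and $\hat\M_{-a}$ this follows from circularity. Hence
$$
	\Ex\Y\Y^*\succeq\frac{n}{r\beta}\I,\qquad \Ex\Y^*\Y=\I ,
$$
and $\norm{\Ex\Y\Y^*}\le mn/r$. Each underlying Gaussian variable occurs in at most $2m$ entries, so (r4) applies. It gives $\lambda_{\min}(\Y\Y^*)^{1/2}\ge\sqrt{\alpha/\beta}-1-o(1)$.

Thus, with probability tending to one, $\Phi_S$ is onto and $\sigma\ge\sigma_0$ for a constant $\sigma_0>0$. Since $0\in S$, every $\y$ then has a selection with $\norm{\bar\x}\le\norm{\y}/\sigma_0$. Apply this to constant $\y$ and evaluate at $e^{\im k\omega}$. We obtain a right inverse of $\M_k$ of norm at most $\sqrt m/\sigma_0$, so we may take $\lmin=\sigma_0^2/m$. Also $\norm{\M_k}\le\sum_a\|\hat\M_a\|$, which is bounded by a constant with probability tending to one. This provides $\lmax$. The numbers $m$, $T$ and $\tau$ do not depend on $r$, and Proposition~\ref{pr:convergence} completes the proof. \qed

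\end{document}
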